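\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\slhc}{\mathfrak{sl}}
\newcommand{\MST}{\mathtt{MST}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Volumes of Single Linkage Fibers and the Failure of the\\ Full Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Guralnik, Wang, Li and Moran conjectured that the single linkage dendrogram of a noisily measured metric is better estimated by maximizing the full integrated likelihood than by applying single linkage hierarchical clustering (SLHC) to the measurements. We disprove this conjecture and find the exact order of the error of the full maximum likelihood estimator (MLE) at low noise. On $n$ points with log-normal noise of level $\sigma$, SLHC estimates the logarithms of the merge heights to within $2\sigma\sqrt{\log n}$. For $\sigma\le c/\sqrt n$, the worst-case mean error of the full MLE is of order exactly $\sigma\sqrt n$, and this is attained by equally spaced points on a line. At intermediate noise, the full MLE can be asymptotically uncorrelated with a split into two halves that SLHC recovers exactly. At constant noise, it can underestimate most heights by a power of $n$. The proofs rest on a product formula for the volume of the set of metrics with a given dendrogram, valid up to a constant factor per dimension. For the dendrogram with a single level we obtain the first two terms of the log-volume, and show that the minimum spanning tree of a typical metric condenses onto hubs with about $\sqrt{2n}$ leaves each.
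\end{abstract}

\section{Introduction}\label{sec:intro}

Single linkage hierarchical clustering (SLHC) reads a dendrogram off a minimum spanning tree (MST) of a finite metric space~\cite{GR}. Its axiomatic and stability properties make it a natural target for estimation~\cite{CM}. As an estimator, however, it looks wasteful. When the distances among $n$ points are measured with noise, only $n-1$ of the $\binom n2$ measurements appear in its output, and the triangle inequality is never used.

Zhu, Guralnik, Wang, Li and Moran~\cite{Z1} made this objection precise. They regard the dendrogram $u$ of the true metric as the parameter of interest and the rest of the metric as a nuisance. Following~\cite{BLW}, they remove the nuisance by averaging the likelihood uniformly over the \emph{fiber} of $u$, the set of all metrics with that dendrogram. They proved that SLHC maximizes the partial likelihood which remains when the measurements off the tree are dropped. They conjectured that the full maximum likelihood estimator (MLE) performs better, particularly under strong noise. A companion paper~\cite{Z2} supports this view with simulations on five points. Both papers identify integration over the fibers as the main obstacle to further progress.

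We determine the volume of every fiber up to a constant factor per dimension, and use it to show that the conjecture is false for large $n$. We work in the log-normal model of~\cite{Z1} with noise level $\sigma$. With high probability, SLHC estimates the logarithm of every merge height to within $2\sigma\sqrt{\log n}$, whatever the metric. The full MLE behaves as follows.
\begin{itemize}
\item For $\sigma\le c/\sqrt n$, its mean error in the log-heights is $O(\sigma\sqrt n)$ for every metric, and $\Omega(\sigma\sqrt n)$ for equally spaced points on a line (Theorem~\ref{thm:rate}). In the worst case it therefore needs $\Omega(n/\log n)$ times as many repeated measurements as SLHC.
\item For $C/\sqrt n\le\sigma\le c$, there is a metric with two clusters of equal size such that every cluster of the MLE takes the same number of points from each, up to an arbitrarily small fraction of $n$ (Theorem~\ref{thm:structure}). SLHC finds both clusters exactly when $\sigma\le c/\sqrt{\log n}$.
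\item For constant $\sigma$, on the space with all distances equal to $1$, most heights of the MLE are below $n^{-1/7}$ (Theorem~\ref{thm:collapse}). All heights of SLHC are $n^{\pm o(1)}$.
\end{itemize}
In particular, the conjecture fails for both criteria used in~\cite{Z1}: the $\ell_1$ error of the ultra-metric and the correctness of its structure. The first two results also hold for every prior on the fibers whose density is within a factor $e^{O(n^2)}$ of the uniform one.

The cause is a mismatch of scales. Changing all the edges of a spanning tree by a relative amount $\delta$ costs about $n\delta^2/\sigma^2$ in log-likelihood. Through the triangle inequality, the same change affects the room available to all $\binom n2$ distances, and can change a log-volume by order $n^2$. The two effects balance at $\delta\approx\sigma\sqrt n$.

That nuisance parameters can spoil a likelihood method goes back to Neyman and Scott~\cite{NS}. The volume ratio at work here is what MacKay~\cite{Mac} calls an Occam factor. The closest geometric work is that of Kozma, Meyerovitch, Peled and Samotij~\cite{KMPS}. They showed that the polytope of metrics of diameter at most $2$ has volume $\exp(\Theta(n^{3/2}))$ and is close to the cube $[1,2]^{\binom n2}$; see also~\cite{ADD}. We use this cube repeatedly, but prescribing a dendrogram leads to a different typical metric (Theorem~\ref{thm:hubs}). On the statistical side, the scale $\sigma\sqrt{\log n}$ for SLHC appears in the analysis of planted hierarchies in~\cite{GPL}. Recent work on denoising distances~\cite{FMR,HJM} assumes that small balls contain many points and uses other estimators. We know of no earlier error bound, upper or lower, for the full MLE.

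Section~\ref{sec:prelim} fixes notation and states the geometric results, whose proofs are in the appendices. Section~\ref{sec:estimation} describes the model and establishes the rate $\sigma\sqrt n$. Section~\ref{sec:inconsistency} treats stronger noise, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $O=\{1,\dots,n\}$ with $n\ge3$, and
\[
N=\binom n2,\qquad M=N-(n-1)=\binom{n-1}2 .
\]
A \emph{weight} assigns a positive number $d_e$ to each pair $e=xy$ of distinct points, and we put $d_{xx}=0$. A \emph{metric} is a weight satisfying the triangle inequality. Any weight with values in an interval $[t,2t]$ is a metric. Logarithms, ratios, minima ($\wedge$) and maxima ($\vee$) of weights are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Dendrograms and Their Heights}

For a spanning tree $T$ on $O$ with edge weights $w$, let $\alpha(T^w)_{xy}$ be the largest weight on the path from $x$ to $y$, and let $\omega(T^w)_{xy}$ be the sum of the weights on that path. The single linkage ultra-metric of a weight $d$ is $\slhc(d)=\alpha(T^d)$, for any $T$ in the set $\MST(d)$ of MSTs of $d$. We identify it with its dendrogram. The \emph{clusters at resolution $t$} are the components of the graph $\{e:d_e\le t\}$, or equivalently of $\{e\in T:d_e\le t\}$.

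The \emph{heights} $a_1(d)\le\dots\le a_{n-1}(d)$ are the weights of the edges of an MST. They are the same for $d$ and $\slhc(d)$, and there are $1+\#\{i:a_i(d)>t\}$ clusters at resolution $t$. We compare heights and weights, respectively, by
\[
\Delta(d,d')=\frac1{n-1}\sum_{i}\Big|\log\frac{a_i(d)}{a_i(d')}\Big|,\qquad
H(d,d')=\sum_e h\Big(\log\frac{d_e}{d'_e}\Big),\qquad h(t)=t^2\wedge|t| .
\]
The following lemma is an elementary form of known stability results~\cite{CM,ST}.

\begin{lemma}\label{lem:stable}
Let $d,d'$ be weights.
\begin{enumerate}
\item[(a)] If $|\log(d/d')|\le t$, then $|\log(\slhc(d)/\slhc(d'))|\le t$ and $|\log(a_i(d)/a_i(d'))|\le t$ for all $i$.
\item[(b)] For $0<s\le1$ one has $(n-1)\Delta(d,d')\le ns+H(d,d')/s$.
\end{enumerate}
\end{lemma}

\subsection{The Geometry of the Fibers}

\subsubsection{Decomposition by spanning trees}

Let $C(T,w)$ be the set of metrics which equal $w$ on $T$ and have $T$ as an MST. By~\cite{Z1}, this is the polytope
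\[
C(T,w)=\{d\text{ a metric}: d|_T=w,\ d\ge\alpha(T^w)\},
\]
and the fiber of an ultra-metric $u$ is the union of the $C(T,u)$ over $T\in\MST(u)$. We integrate over $C(T,w)$ with respect to Lebesgue measure on the $M$ coordinates off $T$, and write $V(T,w)$ for its volume. Distinct polytopes in a fiber overlap in null sets. The description above gives
\begin{equation}\label{eq:cone}
tC(T,w)=C(T,tw)\quad(t>0),\qquad C(T,w)+\omega(T^r)\subseteq C(T,w+r)\quad(r\ge0).
\end{equation}

\subsubsection{The volume of a fiber}

If $a_1\le\dots\le a_{n-1}$ are the values of $w$, put
\[
W(w)=\prod_{\{e,e'\}\subseteq T}(w_e\wedge w_{e'})=\prod_{i=1}^{n-1}a_i^{\,n-1-i},
\]
where the first product is over the $M$ pairs of distinct edges.

\begin{theorem}\label{thm:volume}
For every spanning tree $T$ and all positive weights $w$,
\[
16^{-N}\,W(w)\le V(T,w)\le 2^M\,W(w).
\]
\end{theorem}

There are $n^{n-2}$ spanning trees, so a fiber has volume $e^{\pm O(n^2)}\prod_i a_i^{n-1-i}$. This holds for every dendrogram structure and for arbitrarily large ratios between heights. The upper bound has a weighted version.

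\begin{lemma}\label{lem:integral}
Let $\rho>0$. For $e\notin T$, let $\varphi_e:(0,\infty)\to[0,1]$ satisfy $\int\varphi_e\le b_e\rho$, where $b_e\ge2$. Then
\[
\int_{C(T,w)}\ \prod_{e\notin T}\varphi_e(d_e)\ \le\ W(w\wedge\rho)\prod_{e\notin T}b_e .
\]
\end{lemma}

\subsubsection{A typical point of a fiber}

For the ultra-metric $u\equiv1$, every spanning tree is an MST, and we can be much more precise.

\begin{theorem}\label{thm:hubs}
As $n\to\infty$,
\[
\log\sum_TV(T,1)=M\log2-\Big(\frac1{\sqrt2}+o(1)\Big)n^{3/2}\log n .
\]
Moreover, fix $\eta>0$ and let $T$ be the MST of a uniformly random metric in the fiber of $u\equiv1$. With probability tending to $1$, at least $(1-\eta)n$ points are leaves of $T$ whose neighbor carries between $(1-\eta)\sqrt{2n}$ and $(1+\eta)\sqrt{2n}$ leaves.
\end{theorem}

This theorem is not needed for the statistical results. It shows that the constant $2$ in Theorem~\ref{thm:volume} is optimal. It also shows that the uniform prior, adopted in~\cite{Z1} as the least biased choice, concentrates on very special metrics.

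\section{Estimation of SLHC by the Full Likelihood}\label{sec:estimation}

\subsection{Statistical model}

An unknown metric $\theta$ is observed through
\[
x_e=\theta_e\exp(\sigma Z_e),
\]
where the $Z_e$ are independent standard normal variables. The model includes $\nu$ repeated measurements at noise level $\sigma_0$, since their geometric means are sufficient and follow it with $\sigma=\sigma_0/\sqrt\nu$. Up to a factor depending only on the data, the likelihood of a metric $d$ is
\[
\ell(d)=e^{-Q(d)},\qquad Q(d)=\frac{\|\log(d/x)\|^2}{2\sigma^2}.
\]
The full likelihood of~\cite{Z1} is the average of $\ell$ over a fiber:
\[
\LL(u)=\frac{\sum_{T\in\MST(u)}I(T,u)}{\sum_{T\in\MST(u)}V(T,u)},\qquad I(T,w)=\int_{C(T,w)}\ell .
\]

We do not assume that $\sup\LL$ is attained. For a constant $K>0$, call an ultra-metric $\hat u$ a \emph{$K$-maximizer} if
\[
\LL(\hat u)\ge e^{-Kn^2}\sup\LL .
\]
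Our statements about $K$-maximizers hold for \emph{all} of them, and so for any exact MLE. They also hold for the MLE under any conditional prior whose density relative to the uniform one lies between $e^{-Kn^2/2}$ and $e^{Kn^2/2}$.

In proofs, $n$ is large and $C$ denotes constants depending at most on $K$. Define
\[
\Lambda(T,w)=\frac{I(T,w)}{W(w)},\qquad \Lambda^*=\sup_{T,w}\Lambda(T,w)\le2^M .
\]

\begin{proposition}\label{prop:tree}
Every $K$-maximizer has the form $\hat u=\alpha(T^w)$ with
\begin{equation}\label{eq:near}
\Lambda(T,w)\ge e^{-Cn^2}\Lambda^* .
\end{equation}
\end{proposition}

\begin{proof}
All MSTs of $u$ give the same value of $W$. Hence Theorem~\ref{thm:volume} yields
\[
n^{-n}2^{-M}\max_{T\in\MST(u)}\Lambda(T,u)\le\LL(u)\le16^N\max_{T\in\MST(u)}\Lambda(T,u).
\]
Every pair $(T,w)$ occurs here, for $u=\alpha(T^w)$.
\end{proof}

The same comparison shows that a maximizer of the profile likelihood $\max_T I(T,u)/V(T,u)$ of~\cite{Z1} is a $K$-maximizer for an absolute constant $K$.

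The event
\[
\GG=\Big\{\max_e|Z_e|\le2\sqrt{\log n},\quad \|Z\|^2\le n^2\Big\}
\]
has probability tending to $1$. On $\GG$, Lemma~\ref{lem:stable}(a) gives the benchmark
\begin{equation}\label{eq:slhc}
\Big|\log\frac{\slhc(x)}{\slhc(\theta)}\Big|\le2\sigma\sqrt{\log n},\qquad \Delta(\slhc(x),\theta)\le2\sigma\sqrt{\log n}.
\end{equation}
For a candidate metric $d$ we always write $f=\log(d/\theta)$. Since $Q(d)=\|f-\sigma Z\|^2/(2\sigma^2)$, on $\GG$ we have
\begin{equation}\label{eq:Q}
\frac{\|f\|^2}{4\sigma^2}-\frac{n^2}2\le Q(d)\le\frac{\|f\|^2}{\sigma^2}+n^2 .
\end{equation}

\subsection{The Exact Order of the Error}

\begin{theorem}\label{thm:rate}
For every $K$ there are $c,C>0$ and $n_0$ with the following property. If $n\ge n_0$ and $0<\sigma\le c/\sqrt n$, then on $\GG$ every $K$-maximizer $\hat u$ satisfies:
\begin{enumerate}
\item[(a)] $\Delta(\hat u,\theta)\le C\sigma\sqrt n$, whatever the metric $\theta$.
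\item[(b)] If $\theta_{ij}=|i-j|$, then
\[
\Delta(\hat u,\theta)\ge c\,\sigma\sqrt n\qquad\text{and}\qquad\frac1N\sum_e|\hat u_e-\slhc(\theta)_e|\ge c\,\sigma\sqrt n .
\]
\end{enumerate}
\end{theorem}

For SLHC, both errors in (b) are at most $3\sigma\sqrt{\log n}$, by \eqref{eq:slhc}. There is no lower limit on $\sigma$, so the gap persists when $n\ge n_0$ is fixed and the number of measurements tends to infinity. The ties in the example are immaterial. Moving $\log\theta$ by $o(\sigma)$ in norm changes the law of $x$ by $o(1)$ in total variation, so the lower bounds hold with high probability on an open set of metrics, depending on $\sigma$.

\subsubsection{The upper bound}

The volume of the part of a fiber near $\theta$ depends on which triangle inequalities are almost tight at $\theta$, and we do not try to estimate it. Instead we move a whole polytope halfway towards $\theta$. This loses at most $2^N$ in volume, and gains much more in likelihood unless the polytope was already close to $\theta$.

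\begin{lemma}\label{lem:local}
Suppose $s=\sigma\sqrt n\le1/32$ and $n$ is large. On $\GG$, for every $\theta$ and every $(T,w)$,
\[
\int_{C(T,w)}\ell(d)\exp\Big(\frac{H(d,\theta)}{16\sigma^2}\Big)\le e^{Cn^2}\Lambda^*\,W(w).
\]
\end{lemma}

\begin{proof}
Let $\Pi=\prod_{e\in T}[0,\sigma w_e/n]$. For $d\in C(T,w)$ and $r\in\Pi$, write $H=H(d,\theta)$ and define the metric
\[
d'=\tfrac12\big(\theta+d+\omega(T^r)\big).
\]
The map $(d,r)\mapsto d'$ is affine and injective, with Jacobian $2^{-N}$. As $\omega(T^r)\le\sigma\alpha(T^w)\le\sigma d$, we have
\[
\log(d'_e/\theta_e)=\psi(f_e)+\tau_e,\qquad \psi(t)=\log\frac{1+e^t}2,\qquad 0\le\tau_e\le\sigma .
\]

We first compare likelihoods. We claim that $|\psi(t)|\le|t|$ and $t^2-\psi(t)^2\ge h(t)/3$. For $t\le0$ this follows from $t/2\le\psi(t)\le0$. For $t\ge0$ we have $0\le\psi(t)\le t$. The function $t-\psi(t)$ is concave and increasing, vanishes at $0$ and exceeds $1/3$ at $1$. It is therefore at least $(t\wedge1)/3$, which proves the claim.

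Put $\zeta_e=4|Z_e|+2$. On $\GG$ we have $\sigma\zeta_e\le1/12$, and hence $\sigma\zeta_e|f_e|\le h(f_e)/12+3\sigma^2\zeta_e^2$. Expanding the squares,
\[
(f_e-\sigma Z_e)^2-(\psi(f_e)+\tau_e-\sigma Z_e)^2
\ge\frac{h(f_e)}3-\sigma\zeta_e|f_e|-\sigma^2\zeta_e\ge\frac{h(f_e)}4-4\sigma^2\zeta_e^2 .
\]
Summing over $e$ gives
\begin{equation}\label{eq:gain}
Q(d)-Q(d')\ge\frac H{8\sigma^2}-Cn^2 .
\end{equation}

Next we compare heights. The metric $(\theta+d)/2$ lies coordinatewise between $\theta$ and $d$, and is within a factor $e^\sigma$ of $d'$. By Lemma~\ref{lem:stable}, both $(n-1)\Delta(d',d)$ and $(n-1)\Delta(d',\theta)$ are at most $2ns+H/s$. Let $\widetilde W(d)=\prod_ia_i(d)^{n-i}$, which equals $W(w)\prod_ew_e$ on $C(T,w)$. Then
\begin{align*}
\log\frac{\widetilde W(d')}{\widetilde W(d)}+\frac{(n-1)\Delta(d',\theta)}\sigma
&\le\Big(n+\frac1\sigma\Big)\Big(2ns+\frac Hs\Big)\\
&=2sn^2+2n^{3/2}+\big(s+n^{-1/2}\big)\frac H{\sigma^2}\ \le\ n^2+\frac H{16\sigma^2}.
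\end{align*}
Together with \eqref{eq:gain}, this gives
\[
\frac{\ell(d)\,e^{H/(16\sigma^2)}}{\widetilde W(d)}\le e^{Cn^2}\,\frac{\ell(d')\,e^{-(n-1)\Delta(d',\theta)/\sigma}}{\widetilde W(d')}.
\]

Integrate over $C(T,w)\times\Pi$. The left side becomes $(\sigma/n)^{n-1}/W(w)$ times the integral in the lemma. On the right, change variables to $d'$, extend the integral to all metrics, and decompose according to the weighted MST $(T',w')$ of $d'$. Let $w'_{(i)}$ denote the sorted weights. The right side is at most $2^Ne^{Cn^2}$ times
\[
\sum_{T'}\int\Lambda(T',w')\exp\Big(-\frac1\sigma\sum_i\Big|\log\frac{w'_{(i)}}{a_i(\theta)}\Big|\Big)\prod_{e\in T'}\frac{\mathrm dw'_e}{w'_e}
\ \le\ n^{n-2}(n-1)!\,(2\sigma)^{n-1}\Lambda^* .
\]
The powers of $\sigma$ cancel, and the other factors are at most $e^{Cn^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Take $(T,w)$ as in Proposition~\ref{prop:tree}. By \eqref{eq:near}, Lemma~\ref{lem:local} and Markov's inequality,
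\begin{equation}\label{eq:D}
\int_D\ell\ge\tfrac12I(T,w),\qquad\text{where }D=\{d\in C(T,w):H(d,\theta)\le Cs^2n\}.
\end{equation}
Here we used $\sigma^2n^2=s^2n$. In particular $D$ is non-empty. Any $d\in D$ has the same heights as $\hat u$, so Lemma~\ref{lem:stable}(b) gives $\Delta(\hat u,\theta)\le Cs$.
\end{proof}

\subsubsection{Equally spaced points on a line}

On a line every triangle is degenerate. Unless the distances between neighbors are overestimated, the triangle inequality leaves almost no volume for metrics that fit the long distances.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Here $\slhc(\theta)\equiv1$. Let $T_0$ be the path $1,2,\dots,n$. Every weight which equals $1+s$ on $T_0$ and lies in $[\theta_e+s,\theta_e+2s]$ elsewhere is a sum of two metrics, and belongs to $C(T_0,1+s)$. It satisfies $\|f\|^2\le4s^2n\sum_{k\ge1}k^{-2}$, so $Q\le8n^2$ by \eqref{eq:Q}. Thus $\Lambda^*\ge e^{-Cn^2}s^M$.

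Keep $(T,w)$ and $D$ from part (a). That part implies $W(w)\ge e^{-Cn^2}$, so \eqref{eq:near} and \eqref{eq:D} give
\begin{equation}\label{eq:mass}
\int_D\ell\ge e^{-C_1n^2}s^M,
\end{equation}
with $C_1$ depending only on $K$. Fix $\gamma>0$ with $25\gamma\le e^{-3C_1-3}$. We will show that
\begin{equation}\label{eq:excess}
A:=\sum_{e\in T}\big((w_e-1)_+\wedge\tfrac12\big)>\gamma sn .
\end{equation}
Suppose not, and let $d\in D$.

\emph{Step 1: neighbors are close in $d$.} Call a pair $e$ \emph{bad} if $|f_e|>1/4$. The number $b$ of bad pairs is at most $16H(d,\theta)\le Cs^2n$. For $t\in[1,3/2]$, every pair with $d_e\le t$ is bad or lies in $T_0$, because $2e^{-1/4}>3/2$. Counting the components of the graph of these pairs gives
\[
\#\{j:d_{j,j+1}>t\}\le\#\{e\in T:w_e>t\}+b .
\]
Integrating over $t$, we get $\sum_j\big((d_{j,j+1}-1)_+\wedge\frac12\big)\le A+b/2$.

Let $b_j$ count the bad pairs containing $j$ or $j+1$, so that $\sum_jb_j\le4b$. If $d_{j,j+1}>3/2$, then $b_j\ge1$. Since $b\le n-3$ for small $c$, we may consider the $b_j+1$ other points nearest to $\{j,j+1\}$ on the line. One of them forms a bad pair with neither $j$ nor $j+1$. The triangle inequality through that point gives $d_{j,j+1}\le2e^{1/4}(b_j+2)\le8b_j$. Consequently, if $c$ is small in terms of $\gamma$ and $K$,
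\begin{equation}\label{eq:neighbors}
\sum_j(d_{j,j+1}-1)_+\le A+33b\le2\gamma sn .
\end{equation}

\emph{Step 2: the triangles have little slack.} For $i<j$ put
\[
\xi(i,j)=\sum_{k=i}^{j-1}d_{k,k+1}-d_{ij}\ge0 .
\]
By the triangle inequality, $\xi(i,j)$ does not decrease when the interval $[i,j]$ grows. Let $n_1=\lceil n^{3/4}\rceil$. By the definition of $D$, some pair with $p\le n_1$ and $q>n-n_1$ has $h(f_{pq})\le Cs^2n^{-1/2}$. Then $d_{pq}\ge q-p-Csn^{3/4}$, and \eqref{eq:neighbors} gives $\xi(p,q)\le3\gamma sn$.

Let $E$ be the set of pairs $ij\notin T$ with $n_1\le i$ and $i+2\le j\le n-n_1$. For $ij\in E$ put
\[
g_{ij}=\xi(i,j)-\xi(i,j-1)=d_{i,j-1}+d_{j-1,j}-d_{ij}\ge0 .
\]
Telescoping in $j$ gives
\begin{equation}\label{eq:simplex}
\sum_{ij\in E}g_{ij}\le n\,\xi(p,q)\le3\gamma sn^2 .
\end{equation}

\emph{Step 3: the volume of $D$.} The set $E$ does not depend on $d$, and $|E|=M-O(n^{7/4})\ge n^2/3$. With the coordinates outside $E$ fixed, the map $(d_e)_{e\in E}\mapsto(g_e)_{e\in E}$ is affine and triangular with diagonal $-1$. By \eqref{eq:simplex}, each such section of $D$ has volume at most
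\[
\frac{(3\gamma sn^2)^{|E|}}{|E|!}\le(25\gamma s)^{|E|}.
\]
For each of the other $M-|E|$ free coordinates, the corresponding factor of $\ell$ has integral $\sqrt{2\pi}\,\sigma e^{\sigma^2/2}x_e\le Cs\sqrt n$. All remaining factors of $\ell$ are at most $1$. Hence
\[
\int_D\ell\le s^M(25\gamma)^{n^2/3}e^{o(n^2)},
\]
which contradicts \eqref{eq:mass}. This proves \eqref{eq:excess}.

Since $\log(1+t)\ge t/2$ on $[0,1/2]$, we obtain $\Delta(\hat u,\theta)\ge\gamma s/2$. A partition into $k+1$ clusters separates at least $N-\binom{n-k}2\ge kn/2$ pairs. Integrating this over resolutions $t>1$ gives $\sum_e(\hat u_e-1)_+\ge nA/2\ge\gamma sN$.
\end{proof}

\section{Inconsistency of the Full MLE}\label{sec:inconsistency}

By \eqref{eq:slhc}, SLHC is consistent as $n\to\infty$ whenever $\sigma\sqrt{\log n}\to0$. We now show that the full MLE can lose both the structure and the heights once $\sigma\sqrt n$ is large.

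\subsection{Loss of the Dendrogram Structure}

\begin{theorem}\label{thm:structure}
For every $K$ and $\eta\in(0,1)$ there are $\eps,c_0,C_0>0$ with the following property. For all large even $n$ there is a metric $\theta$ whose dendrogram consists of two clusters $A,B$ of size $n/2$, formed at height $1$ and merged at height $1+\eps$, such that on $\GG$:
\begin{enumerate}
\item[(a)] If $\sigma\le c_0/\sqrt{\log n}$, then $A$ and $B$ are clusters of $\slhc(x)$.
\item[(b)] If $C_0/\sqrt n\le\sigma\le c_0$, then every $K$-maximizer $\hat u$ has $\Delta(\hat u,\theta)\ge1/2$, and each of its clusters $S$, at every resolution, satisfies
\[
\big||S\cap A|-|S\cap B|\big|\le\eta n .
\]
\end{enumerate}
\end{theorem}

Thus $O(\log n)$ repeated measurements suffice for SLHC to find the two clusters, while the full MLE misses them entirely with a small multiple of $n$ measurements. In the example, each point of $A$ has a twin in $B$ with nearly the same distances to all other points. Twins are the most distant pairs in the space, yet the MLE merges almost all of them at small heights.

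\begin{proof}
Let $m=n/2$ and $0<\eps\le1/20$. The constants $C$ below do not depend on $\eps$. Choose a connected graph $\Gamma$ on $A=\{1,\dots,m\}$ such that, for any two vertices, at least $m/3$ other vertices are adjacent to exactly one of them. A uniformly random graph has these properties with high probability. Write $B=\{1',\dots,m'\}$. For $i\ne j$, let $\theta_{ij}$ be $1$ if $ij\in\Gamma$ and $3/2$ otherwise, and put
\[
\theta_{i'j'}=\theta_{ij},\qquad\theta_{ij'}=\theta_{ij}+\eps,\qquad\theta_{ii'}=2 .
\]
All values lie in $[1,2]$, so $\theta$ is a metric, and it has the stated dendrogram. Part (a) follows from \eqref{eq:slhc} once $4c_0<\log(1+\eps)$.

For (b), take $C_0=\log(1/\eps)$ and note that $\sigma\le\eps/2$. Let $P_k=\sum_{i=1}^k(n-1-i)$. This is the number of pairs of edges of a spanning tree that contain at least one of $k$ given edges.

\emph{Step 1: merging the twins gives a high likelihood.} Let $T_0$ consist of the twin pairs $ii'$, with any weights in $[2\eps,3\eps]$, and a spanning tree of $\Gamma$, with any weights in $[1-\sigma,1]$. Call these weights $w_0$. Give each other pair any value in $[\theta_e,\theta_e+\sigma]$. The values on non-twin pairs are within a factor $2$ of one another. In a triangle containing a twin pair, the other two sides differ by at most $\eps+2\sigma\le2\eps$. So we obtain a metric, and it lies in $C(T_0,w_0)$.

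This metric satisfies $\|f\|^2\le4\sigma^2N+m\log^2(1/\eps)\le3\sigma^2n^2$. Also $W(w_0)\le(3\eps)^{P_m}$. By \eqref{eq:Q},
\begin{equation}\label{eq:twins}
\Lambda^*\ge\Lambda(T_0,w_0)\ge e^{-Cn^2}\sigma^M\eps^{-P_m}.
\end{equation}

\emph{Step 2: other short edges are expensive.} Take $(T,w)$ as in Proposition~\ref{prop:tree}. Call $e\in T$ \emph{short} if $w_e\le1/8$. A short edge is \emph{regular} if it is a twin pair and $w_e>\eps/2$, and \emph{irregular} otherwise. Let there be $k$ regular and $v$ irregular edges.

Fix $d\in C(T,w)$. Call a pair \emph{bad} if $|d_e-\theta_e|\ge\eps/4$, which implies $|f_e|\ge\eps/10$. Call a point \emph{heavy} if it lies in at least $m/6$ bad pairs, and \emph{light} otherwise.

Let $y,y^*$ be distinct light points. There are at least $m/3$ other points $z$ for which $|\theta_{yz}-\theta_{y^*z}|$ is at least $\eps$ if $y,y^*$ are twins, and at least $1/2-\eps$ if they are not. For one such $z$, neither $yz$ nor $y^*z$ is bad. Since $d_{yy^*}\ge|d_{yz}-d_{y^*z}|$, we get $d_{yy^*}>\eps/2$ for twins and $d_{yy^*}>1/4$ otherwise.

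It follows that every irregular edge has a heavy endpoint. It also follows that no point is joined by short edges to three light points. As $T$ is a tree, it has no more edges between heavy points than there are heavy points. Hence there are at least $v/3$ heavy points and at least $nv/72$ bad pairs. By \eqref{eq:Q}, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:irregular}
\ell(d)^{1/2}\le\exp\big(n^2-c_1\eps^2nv/\sigma^2\big)\qquad\text{for all }d\in C(T,w).
\end{equation}

\emph{Step 3: comparison.} The factor of $\ell^{1/2}$ belonging to a pair $e$ has integral $2\sqrt\pi\,\sigma e^{\sigma^2}x_e\le20\sigma\exp|Z_e|$. Lemma~\ref{lem:integral} with $\rho=\sigma$ gives
\[
\frac1{W(w)}\int_{C(T,w)}\ell^{1/2}\le e^{Cn^2}\frac{W(w\wedge\sigma)}{W(w)}=e^{Cn^2}\frac{\sigma^M}{W(w\vee\sigma)} .
\]
At most $nv$ factors of $W(w\vee\sigma)$ involve an irregular edge, and each is at least $\sigma$. At most $P_k$ of the others involve a regular edge, and each is at least $\eps/2$. The rest exceed $1/8$. Thus $W(w\vee\sigma)\ge8^{-M}\sigma^{nv}\eps^{P_k}$.

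Choose $c_0$ so small that $\sigma^{-1}\exp(-c_1\eps^2/\sigma^2)\le\eps$ for $\sigma\le c_0$. With \eqref{eq:irregular} we obtain
\[
\Lambda(T,w)\le e^{Cn^2}\sigma^M\eps^{\,nv-P_k}.
\]
By \eqref{eq:near} and \eqref{eq:twins}, $(nv+P_m-P_k)\log(1/\eps)\le Cn^2$. Since $P_m-P_k\ge(m-k)(m-1)$, a sufficiently small $\eps$ gives
\[
v+(m-k)\le\eta n/4 .
\]

At least $n/4$ heights of $\hat u$ are therefore at most $1/8$, so $\Delta(\hat u,\theta)\ge\frac14\log8>\frac12$. A cluster $S$ at resolution $t\ge1/8$ splits no regular edge, so $\big||S\cap A|-|S\cap B|\big|\le m-k$. A cluster at resolution $t<1/8$ is spanned by short edges, of which the regular ones form a matching. Then $|S|-1\le v+|S|/2$, so $|S|\le2v+2\le\eta n$.
\end{proof}

The estimator of~\cite{Z2} selects the dendrogram structure that maximizes the average of $\LL$ over heights in a bounded range, which we take to be $(0,2]$. In the present noise model, its clusters also satisfy the bound in (b). Indeed, \eqref{eq:twins} holds for a set of weights $w_0$ of volume at least $n^{-n}$, and there are at most $n^{2n}$ structures. The selected structure therefore admits heights with $\LL\ge e^{-Cn^2}\sigma^M\eps^{-P_m}$, which is all that Step 3 needs.

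\subsection{Collapse of the Heights under Strong Noise}

The advantage of the full MLE was expected in~\cite{Z1} to appear when the noise is strong. In that regime it can be wrong by a power of $n$.

\begin{theorem}\label{thm:collapse}
Let $\theta\equiv1$ and $1/\log n\le\sigma\le\log n$. With probability tending to $1$, every ultra-metric $\hat u$ with $\LL(\hat u)\ge e^{-n}\sup\LL$ has more than half of its heights below $n^{-1/7}$. In particular, $\Delta(\hat u,\theta)\ge\frac1{14}\log n$.
\end{theorem}

\begin{proof}
We work on $\GG\cap\GG'$, where $\GG'=\{\|Z\|^2\le N+n^{1.1}\}$ also has probability tending to $1$. Put
\[
R(d)=\frac{\ell(d)}{\ell(\theta)}=\exp\Big(\frac{\langle f,Z\rangle}\sigma-\frac{\|f\|^2}{2\sigma^2}\Big).
\]
On $\GG$ we have $R(d)\le\exp(n^2/2-Q(d))$.

\emph{Step 1: false clusters give a high likelihood.} Split $O$ into $\lceil n^{2/3}\rceil$ blocks of size at most $2n^{1/3}$. Let $u^*$ equal $n^{-3}$ within blocks and $1$ between them. Fix $T\in\MST(u^*)$ and put $\kappa=n^{-2}$. Each block spans a subtree of $T$, so it has diameter at most $\kappa$ in every $d\in C(T,u^*)$.

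For each of the $J\le n^{4/3}$ pairs of blocks not joined by an edge of $T$, choose one reference distance between them. Record the other distances between those two blocks by their differences from it, which are at most $2\kappa$ in absolute value. This gives volume-preserving coordinates $(y,z)$ on $C(T,u^*)$, where $y\in[1,n]^J$ lists the reference distances.

If $(y,z)\in C(T,u^*)$, then $(y',z)\in C(T,u^*)$ for every $y'\in[1+2\kappa,1+3\kappa]^J$. Indeed, all distances between blocks then lie in $[1,1+5\kappa]$. This settles the lower bounds and the triangles meeting three blocks. In a triangle meeting two blocks, the short side and the difference of the long sides are unchanged. Triangles within a block are unchanged.

These metrics make up at least a fraction $(\kappa/n)^J$ of $C(T,u^*)$. They have $|f_e|\le3\log n$ on the at most $n^{4/3}$ pairs within blocks, and $|f_e|\le5\kappa$ elsewhere. So $\log R\ge-n^{4/3+o(1)}$ on them. This holds for each $T$, and therefore
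\begin{equation}\label{eq:blocks}
\LL(u^*)\ge\ell(\theta)\exp(-n^{1.35}).
\end{equation}

It remains to bound the average of $R$ over $C(T,w)$, simultaneously for all $(T,w)$ in which at least half of the weights are $n^{-1/7}$ or more. Metrics with $Q>n^2$ contribute at most $e^{-n^2/2}$ to this average. Put $\rho=n^{-1/7}/\log n$.

\emph{Step 2: metrics with $\|f\|\le\rho n$.} Their indicator is at most $e^{n^2}\prod_{e\notin T}\exp(-f_e^2/\rho^2)$, and each factor has integral at most $2\rho$. By Lemma~\ref{lem:integral} and Theorem~\ref{thm:volume}, they occupy a fraction at most
\[
e^{Cn^2}\frac{W(w\wedge\rho)}{W(w)}\le e^{Cn^2}(\log n)^{-n^2/9}
\]
of $C(T,w)$. As $R\le e^{n^2/2}$, they contribute at most $e^{-n^2}$.

\emph{Step 3: metrics with $\|f\|>\rho n$ and $Q\le n^2$.} We use the testing argument familiar from posterior consistency~\cite{GGV}, after reducing to finitely many polytopes. Round each $w_e$ up to an integer power $w'_e$ of $1+n^{-3}$. By \eqref{eq:cone}, translation by $\omega(T^{w'-w})$ maps $C(T,w)$ into $C(T,w')$, and
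\[
V(T,w')\le V\big(T,(1+n^{-3})w\big)\le2V(T,w).
\]
The translation moves $f$ by at most $1/n$ in norm. Where $Q\le n^2$, it thus changes $Q$ by at most $2\log n$. The contribution in question is at most $2n^2Y(T,w')$, where
\[
Y(T,w')=\frac1{V(T,w')}\int_{C(T,w')\cap\{\|f\|\ge\rho n/2\}}R .
\]
Moreover $Q\le n^2$ implies $\|f\|\le3\sigma n$. So the contribution vanishes unless $|\log w'_e|\le4n\log n$ for all $e$, which leaves a deterministic family of $e^{O(n\log n)}$ pairs $(T,w')$.

Fix $d$ with $\|f\|\ge\rho n/2$ and put $g=f/\sigma$, so that $\|g\|^2\ge n^{1.71}$. The ratio $R(d)$ is the density of the law of $Z+g$ with respect to that of $Z$. With $\lambda=n^{-0.3}$, Chernoff's bound gives
\begin{align*}
\mathbb E[R(d)\mathbf 1_{\GG'}]&=\mathbb P\big(\|Z+g\|^2\le N+n^{1.1}\big)
\le e^{\lambda(N+n^{1.1})}(1+2\lambda)^{-N/2}e^{-\lambda\|g\|^2/(1+2\lambda)}\\
&\le\exp\big(\lambda n^{1.1}+\lambda^2N-\tfrac12\lambda\|g\|^2\big)\le\exp(-2n^{1.4}).
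\end{align*}
By Fubini's theorem, Markov's inequality and a union bound, with probability tending to $1$ we have $Y\le\exp(-n^{1.4})$ throughout the family.

Adding the contributions, $\LL(u)\le\ell(\theta)\exp(-n^{1.4}/2)$ whenever at least half of the heights of $u$ are $n^{-1/7}$ or more. By \eqref{eq:blocks}, this is less than $e^{-n}\sup\LL$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Restoring the measurements that SLHC discards, by averaging uniformly over the fibers, can make the estimate much worse. At low noise the worst-case error in the heights rises from $O(\sigma\sqrt{\log n})$ to order $\sigma\sqrt n$. At higher noise both the structure and the scale of the dendrogram can be lost. These are properties of the exact likelihood, so better numerical integration will not remove them.

Our results concern large $n$, and the lower bounds concern particular metrics. They are compatible with the five-point averages reported in~\cite{Z2}, and they do not say that SLHC is optimal among all estimators. We have not treated the bounded window of values of $\sigma\sqrt n$ between Theorems~\ref{thm:rate} and~\ref{thm:structure}, nor optimized the exponent $1/7$. It remains open whether some other conditional prior makes the integrated likelihood competitive with SLHC for all metrics. Any such prior must differ from the uniform one by more than a factor $e^{O(n^2)}$.

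\appendix

\section{Proofs of the Stability and Volume Estimates}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
Both $\slhc(d)$ and $a_i(d)$ are non-decreasing in $d$ and homogeneous of degree one, which gives (a).

The sum $\sum_i\log a_i(d)$ is the weight of an MST for $\log d$. If one coordinate of $\log d$ changes by $t$, this sum changes by at most $|t|$, and all heights move in the same direction. So the vector of log-heights moves by at most $|t|$ in $\ell_1$. Now move $\log d$ towards $\log d'$, one coordinate at a time, until each coordinate is within $s$ of its target. Since $(|t|-s)_+\le h(t)/s$, the total displacement is at most $H(d,d')/s$. Part (a) bounds the remaining change by $(n-1)s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:integral} and of the upper bound in Theorem~\ref{thm:volume}}

\begin{proof}
To a pair $xy\notin T$ assign the first and last edges, $e=xx'$ and $e'=y'y$, of its path in $T$. This is a bijection onto the pairs of distinct edges of $T$. Every $d\in C(T,w)$ satisfies
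\[
|d_{xy}-d_{x'y}|\le w_e,\qquad|d_{xy}-d_{xy'}|\le w_{e'} .
\]
Once the coordinates with fewer edges in their paths are fixed, $d_{xy}$ is thus confined to an interval of length $2(w_e\wedge w_{e'})$. The integral of $\varphi_{xy}$ over this interval is at most $b_{xy}(w_e\wedge w_{e'}\wedge\rho)$. Integrating out the coordinates, starting with those whose paths have the most edges, proves both bounds.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:volume}}

\begin{proof}
Write $u=\alpha(T^w)$ and $\omega=\omega(T^w)$. With the convention $g_{xx}=0$, let
\[
\mathcal B=\{g\in\mathbb R^N:|g_{xz}-g_{yz}|\le u_{xy}\text{ for all }x,y,z\},\qquad\mathcal B_0=\{g\in\mathcal B:g|_T=0\}.
\]
Taking $z=y$ shows that $|g|\le u$ on $\mathcal B$.

\emph{Step 1: a copy of $\mathcal B_0$ inside $C(T,w)$.} For $g\in\mathcal B_0$ put $d=(u+\omega)/2+g/4$. Then $d|_T=w$. To check $d_{xz}\le d_{xy}+d_{yz}$, assume by symmetry that $u_{xy}\le u_{yz}$. Then
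\[
u_{xy}+u_{yz}-u_{xz}\ge u_{xy},\qquad g_{xy}+g_{yz}-g_{xz}\ge-2u_{xy},
\]
and $\omega$ is a metric, so the inequality holds. Next let $x'y'$ be a heaviest edge on the path from $x$ to $y$, with $x'$ on the side of $x$. Then
\[
|g_{xy}|=|g_{xy}-g_{x'y'}|\le u_{xx'}+u_{yy'}\le\omega_{xy}-u_{xy},
\]
so $d\ge u$. Hence $d\in C(T,w)$, and $V(T,w)\ge4^{-M}\Vol\mathcal B_0$.

By the Brunn--Minkowski inequality~\cite{Sch}, among parallel sections of a convex body symmetric about the origin, the one through the origin has the largest volume. Therefore $\Vol\mathcal B\le\Vol\mathcal B_0\prod_{e\in T}2w_e$. It now suffices to prove
\begin{equation}\label{eq:B}
\Vol\mathcal B\ge4^{-N}W(w)\prod_{e\in T}w_e ,
\end{equation}
since $4^{-M}4^{-N}2^{-(n-1)}\ge16^{-N}$.

\emph{Step 2: a parallelepiped inside $\mathcal B$.} Put $r_1=\infty$ and $r_x=\min_{y<x}u_{xy}$ for $x>1$. A point $x$ is the least element of its cluster at resolution $t$ exactly when $r_x>t$. Counting clusters shows that $r_2,\dots,r_n$ are the heights in some order. Thus
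\begin{equation}\label{eq:r}
\prod_{x<y}(r_x\wedge r_y)=W(w)\prod_{e\in T}w_e .
\end{equation}

For $k\in\mathbb Z$, let $\pi_k(x)$ be the least element of the cluster of $x$ at resolution $2^k$. For a pair $p=xy$ put $k(p)=\lceil\log_2(r_x\wedge r_y)\rceil$. Then $\pi_k$ fixes both points of $p$ exactly when $k<k(p)$.

Let $\mathcal S(x,y)$ be the set of pairs of distinct points of the form $\{\pi_k(x),\pi_k(y)\}$. Since $\pi_l\circ\pi_k=\pi_l$ for $l\ge k$, each $p\in\mathcal S(x,y)$ is obtained with $k=k(p)-1$. So distinct members of $\mathcal S(x,y)$ have distinct values of $k(p)$. For $x\ne y$, the member with the smallest value is $xy$ itself. The linear map $t\mapsto g$ on $\mathbb R^N$ given by
\[
g_{xy}=\sum_{p\in\mathcal S(x,y)}t_p
\]
is therefore triangular with determinant $1$.

Suppose $|t_{xy}|\le(r_x\wedge r_y)/8$ for all pairs, so that $|t_p|\le2^{k(p)}/8$. Let $x\ne y$ and $j=\lceil\log_2u_{xy}\rceil$. Then $\pi_k(x)=\pi_k(y)$ for $k\ge j$, so $\mathcal S(x,z)$ and $\mathcal S(y,z)$ have the same members with $k(p)>j$. Consequently
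\[
|g_{xz}-g_{yz}|\le2\sum_{k\le j}2^k/8=2^{j-1}\le u_{xy},
\]
and $g\in\mathcal B$. Together with \eqref{eq:r}, this proves \eqref{eq:B}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hubs}}

\begin{proof}
Write $\lambda=\log n$. A \emph{hub} of a tree is a point $p$ adjacent to $k_p\ge1$ leaves. Two leaves of the same hub are \emph{siblings}.

\emph{The lower bound.} Join a root to $m=\lceil\sqrt{n/2}\rceil$ hubs, and distribute the other points among the hubs as evenly as possible. Let $\eps=n^{-1/2}$. Give pairs at tree distance $2$, $3$ and $4$ arbitrary values in
\[
[2-\eps,\,2],\qquad[3-2\eps,\,3-\eps],\qquad[2,\,4-2\eps],
\]
respectively. All these values lie in $[2-\eps,2(2-\eps)]$, so triangles without a tree edge satisfy the triangle inequality. In a triangle with a tree edge, the other two sides have consecutive tree distances, so their values differ by at most $1$. We thus obtain a box in $C(T,1)$. The number of pairs at tree distance $2$ or $3$ is $(1+o(1))(n^2/(2m)+nm)=(\sqrt2+o(1))n^{3/2}$. Hence
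\[
\log V(T,1)\ge M\log2-\big(2^{-1/2}+o(1)\big)n^{3/2}\lambda .
\]

\emph{The upper bound.} Fix $T$ and generate a random array $d$, equal to $1$ on $T$, as follows. For $xy\notin T$, name the endpoints so that $x$ is a leaf if either is, and let $x'$ follow $x$ on the path to $y$. Put $d_{xy}=d_{x'y}+U_{xy}$, with the $U_{xy}$ independent and uniform on $[-1,1]$. The map $U\mapsto d$ preserves volume and its image contains $C(T,1)$. So
\[
P(T):=\mathbb P\big(d\in C(T,1)\big)=2^{-M}V(T,1).
\]
There are only $e^{O(n\lambda)}$ trees. In view of the lower bound, we may restrict attention to those with
\begin{equation}\label{eq:relevant}
P(T)\ge\exp(-n^{3/2}\lambda).
\end{equation}

\emph{Step 1: almost all points are leaves.} Suppose $T$ has $\iota$ non-leaves, and expose the distances in order of increasing tree distance. For each pair $x'y'$ of non-leaves, extend its path by one edge at each end, reaching $x$ and $y$. The pairs $xy$ so obtained are distinct. In a metric, $d_{xy}$ is within $1$ of both $d_{x'y}$ and $d_{xy'}$.

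Call the later of $x'y$ and $xy'$ to be exposed the \emph{trigger}. A pair can be the trigger for at most two pairs $x'y'$, so we can keep $J\ge\frac12\binom\iota2$ pairs with distinct triggers. When a trigger is exposed, the event $|d_{x'y}-d_{xy'}|\ge1/2$ has conditional probability at least $1/2$. If it occurs, then the constraint on $d_{xy}$ holds with conditional probability at most $3/4$ when $xy$ is exposed. Therefore
\[
P(T)\le\mathbb P\big(\mathrm{Bin}(J,\tfrac12)\le J/4\big)+(3/4)^{J/4}\le2e^{-J/16}.
\]
By \eqref{eq:relevant}, $\iota=O(n^{3/4}\sqrt\lambda)=o(n)$.

\emph{Step 2: leaves of different hubs.} Let $\mathcal E$ be the event that $d_{xy}$ is within $1$ of both $d_{xq}$ and $d_{py}$, whenever $x$ and $y$ are leaves of distinct hubs $p$ and $q$. It is necessary for $d$ to be a metric. We have $d_{xq}-d_{py}=U_{xq}-U_{yp}$, and different pairs of hubs involve different variables. Thus
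\[
\mathbb P(\mathcal E)=\prod_{p<q}F(k_p,k_q),\qquad F(k,l)=\mathbb E\prod_{i\le k,\,j\le l}\Big(1-\frac{|X_i-Y_j|}2\Big),
\]
where the $X_i,Y_j$ are independent and uniform on $[-1,1]$. We claim that, for $k\le l$,
\begin{equation}\label{eq:F}
F(k,l)\le(3/4)^l\qquad\text{and}\qquad F(k,l)\le k\,(6/k)^{k+l-1}.
\end{equation}
For the first bound, keep only the factors with $i=1$ and condition on $X_1$. For the second, let $S=\sum_{i,j}|X_i-Y_j|$. Some $i_0$ satisfies $\sum_j|Y_j-X_{i_0}|\le S/k$. Averaging the triangle inequality over $j$ then gives $\sum_i|X_i-X_{i_0}|\le2S/l\le 2S/k$. So the product defining $F$ is at most
\[
e^{-S/2}\le\sum_{i_0}\exp\Big(-\frac k6\Big(\sum_i|X_i-X_{i_0}|+\sum_j|Y_j-X_{i_0}|\Big)\Big).
\]
Given $X_{i_0}$, each other variable contributes a factor at most $6/k$ to the expectation. This proves \eqref{eq:F}.

By \eqref{eq:relevant}, Step 1 and the first bound, there are $O(\sqrt n\lambda)$ hubs. The distances between siblings are uniform on $[0,2]$, independent of one another and of all other distances. They must be at least $1$, so \eqref{eq:relevant} also gives $\sum_pk_p^2=O(n^{3/2}\lambda)$. Hence all but $O(n/\lambda)$ leaves belong to \emph{medium} hubs, those with
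\[
\sqrt n/\lambda^2\le k_p\le\sqrt n\,\lambda^2 .
\]

\emph{Step 3: siblings are at distance almost $2$.} Put $\delta=\lambda^4/\sqrt n$. Call a sibling pair \emph{close} if its distance is below $2-\delta$. Call a medium hub $p$ \emph{dense} if its leaves form at least $k_p^2/\lambda$ close pairs. Condition on all distances except those between leaves of different hubs. The latter are then independent, with densities at most $1/2$.

Let $p$ be dense, with $k$ leaves, and let $y$ be a leaf of another hub. In a metric, the $k$ numbers $d_{xy}-d_{py}$, for $x$ a leaf of $p$, lie in $[-1,1]$. Moreover, no close pair has one number above $1-\delta/2$ and the other below $-1+\delta/2$. By the bound on the densities, we may estimate the probability of these constraints as if the numbers were uniform on $[-1,1]$.

At least $k/\lambda$ leaves of $p$ lie in at least $k/\lambda$ close pairs each. Select $\lfloor k/(2\lambda)\rfloor$ of them. Each has at least $k/(2\lambda)$ close partners that were not selected. Under the constraints, either no selected number is above $1-\delta/2$, or the first such number has no unselected partner below $-1+\delta/2$. This has probability at most
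\[
2(1-\delta/4)^{\lfloor k/(2\lambda)\rfloor}\le\exp\big(-\delta k/(10\lambda)\big),
\]
since $\delta k/\lambda\ge\lambda$.

If the dense hubs hold at least $n/\lambda$ leaves, choose a family of them holding between $n/\lambda$ and $2n/\lambda$ leaves. Multiply the last estimate over $p$ in this family and over the at least $n/2$ leaves $y$ outside it. The result is at most $\exp(-n^{3/2}\lambda^2/20)\le P(T)/2$.

\emph{Step 4: optimization.} With probability at least $P(T)/2$, then, $\mathcal E$ holds and the medium hubs that are not dense hold $n-O(n/\lambda)$ leaves. There are at most $2^n$ possibilities for this set of hubs. So some fixed set $\mathcal H$ of medium hubs, holding $n-o(n)$ leaves, satisfies
\[
P(T)\le2^{n+1}\,\mathbb P(\mathcal E)\prod_{p\in\mathcal H}\mathbb P(p\text{ is not dense}).
\]
A sibling pair fails to be close with probability $\delta/2$. For $p,q\in\mathcal H$, this fact and \eqref{eq:F} give
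\begin{align*}
\mathbb P(p\text{ is not dense})&\le2^{k_p^2}\,\delta^{\binom{k_p}2-k_p^2/\lambda}=\exp\big(-(1-o(1))\lambda k_p^2/4\big),\\
F(k_p,k_q)&\le\exp\big(-(1-o(1))\lambda(k_p+k_q)/2\big).
\end{align*}
The sum of $k_p+k_q$ over the pairs in $\mathcal H$ is $(1-o(1))n|\mathcal H|$. Therefore
\begin{align*}
-\log P(T)&\ge(1-o(1))\frac\lambda2\sum_{p\in\mathcal H}\Big(n+\frac{k_p^2}2\Big)\\
&=(1-o(1))\frac\lambda2\Big(\sqrt{2n}\sum_{p\in\mathcal H}k_p+\frac12\sum_{p\in\mathcal H}\big(k_p-\sqrt{2n}\big)^2\Big).
\end{align*}
The first term contributes $(2^{-1/2}-o(1))n^{3/2}\lambda$, uniformly in $T$. Summing over trees proves the formula for the volume.

Finally, suppose $T$ violates the second assertion of the theorem. Then the hubs in $\mathcal H$ with $|k_p-\sqrt{2n}|>\eta\sqrt{2n}$ hold at least $\eta n/2$ leaves. Each of them has $(k_p-\sqrt{2n})^2\ge\eta^2k_p\sqrt{2n}/(1+\eta)$. The second term then contributes at least $c_\eta n^{3/2}\lambda$ with $c_\eta>0$, so all such trees together carry a vanishing fraction of the volume.
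\end{proof}

\end{document}
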